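\documentclass[12pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\CC}{{\mathcal C}}
\newcommand{\Cfb}{\CC_{FB}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\RR}{{\mathcal R}}
\newcommand{\NN}{{\mathcal N}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{On the Capacity of Gaussian Interference Channels with Both Outputs Fed Back to Both Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors that hear what both receivers have heard can learn each other's messages without a genie. We ask whether this takes them to the intersection of the two degraded-message-set regions of Wu, Vishwanath and Arapostathis, which is a loose bound for the ordinary interference channel (IFC). We consider the real two-user Gaussian IFC with cross gains $a,b$, noises that are not fully correlated, and noiseless feedback of both outputs to both transmitters. The intersection is an outer bound once it is adjusted for the second output and evaluated at a common input correlation. For a fixed channel with $ab\neq0,1$ and a fixed ratio of the powers $P_1,P_2$, the gap between this bound and the capacity region vanishes as the powers grow. For $ab<0$ we obtain exact results at finite power: the whole capacity region under a constraint on $\abs bP_1+\abs aP_2$, and, under separate power constraints, the boundary points that satisfy an explicit inequality. In particular, for $b=-a$, equal powers and independent noises, we find the sum capacity at every power.
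\end{abstract}

\section{Introduction}

The transmitters $T_1$ and $T_2$ of an interference channel (IFC) cannot cooperate, because neither knows the other's message. Wu, Vishwanath and Arapostathis \cite{WVA06} let a genie hand both messages to one transmitter $T_i$, and found the resulting region $\CC^{T_i}$ for Gaussian weak interference and Gaussian inputs. The restriction on the inputs was removed in \cite{WVA07,JV09}. Since the genie may choose either transmitter, they obtained the outer bound
\begin{equation}\label{eq:int}
\CC_{IFC}\subset\CC^{T_1}\cap\CC^{T_2},
\end{equation}
and they reported that it is weaker than Kramer's bound \cite{Kra04}.

In this paper, we ask whether the right side of \eqref{eq:int} is the capacity region of some other channel. Feedback is a natural candidate, since it lets each transmitter earn the knowledge that the genie gives away. There is also one exact coincidence. When both cross gains equal one, the intersection consists of the pairs with
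\[
R_i\le\tfrac12\log\bigl(1+(1-\rho^2)P_i\bigr),\qquad
R_1+R_2\le\tfrac12\log\bigl(1+P_1+P_2+2\rho\sqrt{P_1P_2}\bigr)
\]
for some $\rho\in[0,1]$. This is Ozarow's feedback capacity region of the multiple access channel \cite{Oza84}. We study how far the coincidence extends when the two receivers observe different signals.

The channel is real and memoryless, with
\begin{equation}
\begin{split}
Y_1&=X_1+aX_2+Z_1\\
Y_2&=bX_1+X_2+Z_2,
\end{split}
\end{equation}
or $Y=HX+Z$ in vector form. The noise $Z$ is zero-mean Gaussian with covariance $\Sigma$, which has unit diagonal and off-diagonal entry $\zeta$. We assume $\abs\zeta<1$ throughout, and $\zeta=0$ is the usual case of independent noises. The messages $W_1,W_2$ are independent and uniform. Both outputs are fed back to both transmitters, so the input $X_{i,t}$ at time $t$ is a function of $(W_i,Y_1^{t-1},Y_2^{t-1})$. Receiver $i$ decodes $W_i$ from $Y_i^n$ alone. Unless stated otherwise, the inputs obey the separate constraints
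\begin{equation}\label{eq:power}
\frac1n\sum_{t=1}^n\Exp[X_{i,t}^2]\le P_i,\qquad i=1,2,
\end{equation}
with $P_1,P_2>0$. We write $\Cfb$ for the closure of the set of rate pairs achievable with vanishing average error probability, and $\Cs$ for its largest sum rate. Logarithms are natural.

Earlier results on this channel are mostly approximate. Kramer \cite{Kra02} gave linear feedback strategies. Suh and Tse \cite{ST11} found the capacity region to within two bits per user for the complex channel in which each transmitter sees its own output. Sahai, Aggarwal, Yuksel and Sabharwal \cite{SAYS13} gave constant-gap results for the symmetric channel under nine feedback configurations, ours among them. Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW14} studied the pre-log for correlated noises. At the level of degrees of freedom, the likeness between feedback and message cognition is already visible on comparing \cite{ST11} with \cite{CTKS14}.

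We show that the answer depends on the sign of $ab$, which plays no part in \eqref{eq:int}. For $ab>0$, $ab\ne1$, and a fixed ratio of the powers, feedback attains the intersection asymptotically as both rates grow, once the direct gains are adjusted for the second output. No adjustment is needed when $a=b=\zeta$. For $ab<0$, the two genie bounds ask for input correlations of opposite signs. Forcing them to agree gives a smaller region, and we attain it exactly at finite power: everywhere under one pooled power constraint, and on an explicit set of boundary points under \eqref{eq:power}. We know of no earlier exact value of the feedback sum capacity at finite power for a Gaussian IFC with $ab\ne0,1$.

Most of our tools are known. The converse is the entropy power argument for physically degraded broadcast channels with feedback \cite{EG81,OL84}, with the conditioning used in \cite{ST11}. The code uses block Markov cooperation \cite{CL81}, backward decoding \cite{WM85}, and cooperative zero-forcing as in \cite{PV11,YT11}. What we add is the observation that these can be matched without loss, and an \emph{echo} that changes the correlation of the two outputs at no cost in rate. The echo has the triangular form of Cover and Pombra \cite{CP89}.

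\section{The capacity region of the Gaussian IFC with feedback to both transmitters}

A terminal that knows $X_2$ and sees both outputs observes $X_1$ with a power gain $g_1$, and similarly for $X_2$, where
\begin{equation}
g_1=\frac{1+b^2-2b\zeta}{1-\zeta^2},\qquad g_2=\frac{1+a^2-2a\zeta}{1-\zeta^2}.
\end{equation}
Indeed, let $v=(1,b)^t$, so that $g_1=v^t\Sigma^{-1}v$, and let $N=v^t\Sigma^{-1}Z/g_1$. Then $N\sim\NN(0,1/g_1)$ is independent of $Z'=Z-vN$, and
\begin{equation}\label{eq:stat}
Y=(a,1)^tX_2+v\tilde Y+Z',\qquad
\tilde Y=X_1+N=\frac{v^t\Sigma^{-1}\bigl(Y-(a,1)^tX_2\bigr)}{g_1}.
\end{equation}
Since $g_1-1=(b-\zeta)^2/(1-\zeta^2)$ and $g_1-b^2=(1-b\zeta)^2/(1-\zeta^2)$, we have $g_1\ge\max(1,b^2)$. Likewise $g_2\ge\max(1,a^2)$.

To a pair of nonnegative rates we attach the quantities
\begin{equation}
s_i=\frac{e^{2R_i}-1}{g_i},\qquad
\Gamma_1=e^{2R_1}(1+a^2s_2),\qquad
\Gamma_2=e^{2R_2}(1+b^2s_1).
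\end{equation}
One may think of $s_i$ as the power that $T_i$ must spend on fresh information, and of $\Gamma_i$ as the output power that Receiver $i$ then needs. The output powers available at input correlation $\rho$ are
\begin{equation}
\begin{split}
\Pi_1(\rho)&=1+P_1+a^2P_2+2a\rho\sqrt{P_1P_2},\\
\Pi_2(\rho)&=1+b^2P_1+P_2+2b\rho\sqrt{P_1P_2}.
\end{split}
\end{equation}
Consider the two pairs of conditions
\begin{subequations}\label{eq:G}
\begin{align}
s_1&\le(1-\rho^2)P_1, &\Gamma_2&\le\Pi_2(\rho),\label{eq:G1}\\
s_2&\le(1-\rho^2)P_2, &\Gamma_1&\le\Pi_1(\rho).\label{eq:G2}
\end{align}
\end{subequations}
Let $\GG_1$ be the set of rate pairs that satisfy \eqref{eq:G1} for some $\rho\in[-1,1]$, and define $\GG_2$ from \eqref{eq:G2} in the same way. Equivalently, $\GG_1$ is the union over $\alpha\in[0,1]$ of the sets
\[
R_1\le\tfrac12\log(1+g_1\alpha P_1),\qquad
R_2\le\tfrac12\log\frac{1+b^2P_1+P_2+2\abs b\sqrt{(1-\alpha)P_1P_2}}{1+b^2\alpha P_1}.
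\]
This is the region $\CC^{T_1}$ of \cite{WVA06} with the direct gain of $T_1$ raised from $1$ to $\sqrt{g_1}$. Finally, let $\RR\subset\GG_1\cap\GG_2$ be the set of pairs that satisfy both lines of \eqref{eq:G} with the \emph{same} $\rho$.

\begin{thm}\label{thm:exact}
Let $ab<0$.

(a) Under the single constraint $\frac1n\sum_t\Exp[\abs bX_{1,t}^2+\abs aX_{2,t}^2]\le P_0$, the capacity region is the set of nonnegative pairs with
\begin{equation}\label{eq:hyp}
\abs b\,\Gamma_1+\abs a\,\Gamma_2\le\abs a+\abs b+(1+\abs{ab})P_0 .
\end{equation}

(b) Under \eqref{eq:power}, every pair in $\Cfb$ satisfies \eqref{eq:hyp} with $P_0=\abs bP_1+\abs aP_2$. A pair that gives equality determines one real number $\rho$ with $\Gamma_1=\Pi_1(\rho)$ and $\Gamma_2=\Pi_2(\rho)$. This pair belongs to $\Cfb$, and hence to its boundary, if
\begin{equation}\label{eq:cond}
\bigl\lvert b(P_1-s_1)+a(P_2-s_2)+(1+ab)\rho\sqrt{P_1P_2}\bigr\rvert\le\abs b\,s_1\,\Xi,
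\end{equation}
where
\[
\Xi=\frac{(\ell^2-1)(m^2-1)}{\ell m+1},\qquad
\ell=\sqrt{g_1(1+a^2s_2)},\qquad
m=\sqrt{e^{2R_2}-\frac{s_2}{1+b^2s_1}}.
\]

(c) Let $\rho_0$ solve the linear equation
\begin{equation}\label{eq:rho0}
\frac{g_2}{a^2}\bigl(\Pi_1(\rho_0)-1\bigr)=\frac{g_1}{b^2}\bigl(\Pi_2(\rho_0)-1\bigr).
\end{equation}
If $\abs{\rho_0}<1$, there is a number $r$, depending only on $a,b,\zeta$ and $P_1/P_2$, such that a pair with $R_1,R_2\ge r$ belongs to $\Cfb$ if and only if it satisfies \eqref{eq:hyp} with $P_0=\abs bP_1+\abs aP_2$.
\end{thm}

\bigskip
\begin{thm}\label{thm:gap}
For all $a,b$ and all powers, $\Cfb\subset\RR$. Suppose further that $ab\neq0,1$, and let $P=P_1+P_2\to\infty$ with $a,b,\zeta$ and $P_1/P_2$ fixed. Then there is
\[
\delta=O\bigl((\log P/P)^{1/3}\bigr)
\]
such that $\bigl((R_1-\delta)^+,(R_2-\delta)^+\bigr)\in\Cfb$ for every $(R_1,R_2)\in\RR$.
\end{thm}

\bigskip
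\begin{IEEEproof}[Proof of Theorems \ref{thm:exact} and \ref{thm:gap}]

Achievability: We describe one code and then choose its parameters in two ways. We use the following fact several times. If a rate pair is achievable with powers $(P_1/\theta,P_2/\theta)$, where $0<\theta\le1$, then $\theta$ times that pair is achievable with powers $(P_1,P_2)$. For this, both transmitters stay silent for a fraction $1-\theta$ of the time.

\medskip
\emph{Step 1: the code.} Assume $ab\ne1$, so that $H$ is invertible. Fix an integer $J$, numbers $p_i,q_i\ge0$, a $2\times2$ covariance matrix $K_0$, and $J\times J$ covariance matrices $Q_1,Q_2$. Fix also lower triangular $J\times J$ matrices $L,M$ with unit diagonals. Take the following independent Gaussian objects:
\begin{itemize}
\item vectors $F_i\sim\NN(0,p_iI)$, $G_i\sim\NN(0,q_iI)$ and $V_i\sim\NN(0,Q_i)$ in $\mathbb R^J$;
\item a pair $(S_1,S_2)$ whose $J$ coordinate pairs are i.i.d.\ $\NN(0,K_0)$;
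\item a pair $(Z_1,Z_2)$ whose $J$ coordinate pairs are i.i.d.\ $\NN(0,\Sigma)$.
\end{itemize}
Put $E_1=aF_2+Z_1$ and $E_2=bF_1+Z_2$, and let
\begin{equation}\label{eq:X}
\begin{pmatrix}X_1\\X_2\end{pmatrix}
=\begin{pmatrix}S_1+G_1+F_1\\S_2+G_2+F_2\end{pmatrix}
+H^{-1}\begin{pmatrix}V_1+(L-I)F_1\\V_2+(M-I)E_2\end{pmatrix},
\end{equation}
where $H^{-1}$ acts on each of the $J$ coordinate pairs. The terms with $L-I$ and $M-I$ are the echo. The outputs are
\begin{equation}\label{eq:Y}
\begin{split}
Y_1&=(S_1+G_1)+a(S_2+G_2)+V_1+LF_1+E_1,\\
Y_2&=b(S_1+G_1)+(S_2+G_2)+V_2+F_2+ME_2.
\end{split}
\end{equation}
Write $T=(S_1,S_2,G_1,G_2)$. We claim that $(R_{1c}+R_{1p},R_{2c}+R_{2p})$ is achievable with powers $\Exp\norm{X_i}^2/J$ if the four rates are nonnegative and, for $i=1,2$,
\begin{subequations}\label{eq:inner}
\begin{align}
R_{ip}&\le\tfrac12\log(1+g_ip_i),\label{eq:in_a}\\
R_{ic}+R_{ip}&\le\tfrac12\log\bigl(1+g_i(p_i+q_i)\bigr),\label{eq:in_b}\\
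JR_{ip}&\le h(Y_i|T)-h(E_i),\label{eq:in_c}\\
J(R_{1c}+R_{2c}+R_{ip})&\le h(Y_i)-h(E_i).\label{eq:in_d}
\end{align}
\end{subequations}
By closure, we may assume that each inequality with a positive left side is strict.

Transmission takes $B$ rounds, each made of $J$ blocks of length $n$. In block $j$ of round $k$, user $i$ has a new common message $u_i^{k,j}$ of rate $R_{ic}$ and a new private message $w_i^{k,j}$ of rate $R_{ip}$. Let $u^k$ collect all the common messages of round $k$, and let $w_i^k$ collect the private messages of user $i$ in that round. For $k=0$ and $k=B$ the messages are fixed and known. For round $k$, draw mutually independent codewords, each made of $n$ i.i.d.\ copies of the corresponding variable above:
\begin{gather*}
(S_1,S_2)(u^{k-1}),\qquad V_i(u^{k-1},w_i^{k-1}),\\
G_{i,j}(u^{k-1},u_i^{k,j}),\qquad
F_{i,j}(u^{k-1},w_i^{k-1},u_i^{k,j},w_i^{k,j}),\qquad j=1,\dots,J.
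\end{gather*}
In block $j$, the transmitters send coordinate $j$ of \eqref{eq:X}.

To see that they can do so, suppose that both know all the messages of the earlier blocks. From the feedback they then know the earlier noises too. Since $L-I$ and $M-I$ are strictly lower triangular, both know every term in coordinate $j$ of \eqref{eq:X} except the other user's $G_{i,j}+F_{i,j}$. After block $j$, transmitter $T_2$ removes the known terms and obtains $G_{1,j}+F_{1,j}+N$ by \eqref{eq:stat}. This is a superposition codeword in white noise of variance $1/g_1$. By \eqref{eq:in_a} and \eqref{eq:in_b}, $T_2$ decodes $(u_1^{k,j},w_1^{k,j})$ reliably. In the same way, $T_1$ decodes $(u_2^{k,j},w_2^{k,j})$.

The receivers decode backwards. We analyze the ideal system in which the transmitters always use the true messages. In that system, over the random codebook, a round consists of $n$ i.i.d.\ copies of \eqref{eq:X} and \eqref{eq:Y}. Receiver $i$ knows $(u^k,w_i^k)$ and looks for the pair $(u^{k-1},w_i^{k-1})$ whose codewords $(T,V_i,F_i)$ are jointly typical with its output in round $k$. There are two kinds of wrong candidate.
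\begin{itemize}
\item If $u^{k-1}$ is wrong, all of these codewords are independent of the output.
\item If only $w_i^{k-1}$ is wrong, the codewords $(V_i,F_i)$ are independent of $T$ and the output.
\end{itemize}
By \eqref{eq:Y} and $\det M=1$, we have $h(Y_i|T,V_i,F_i)=h(E_i)$ for both receivers. Hence the right sides of \eqref{eq:in_d} and \eqref{eq:in_c} are $I(T,V_i,F_i;Y_i)$ and $I(V_i,F_i;Y_i|T)$. The usual packing bound makes both kinds of error vanish as $n\to\infty$.

It remains to enforce the power constraints. Append silent slots amounting to a fraction $\epsilon$ of the length, and let a transmitter fall silent whenever its next symbol would exceed its total energy budget. By the law of large numbers, the ideal system stays within the budgets with probability tending to one. The real system agrees with the ideal one unless a budget is exceeded or a transmitter decodes wrongly. So some fixed codebook has vanishing error probability and meets the power constraints surely. Letting $B\to\infty$ and $\epsilon\to0$ proves the claim.

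\medskip
\emph{Step 2: the echo matrices.} Let $\ell,m\ge1$, define $\Xi$ from them as in Theorem~\ref{thm:exact}, and let $\abs{\xi-1}\le\Xi$. We construct $L,M$ as in Step 1 with operator norms $\norm L\le\ell$, $\norm M\le m$, and with
\begin{equation}\label{eq:xi}
\tr(LM^t)/J\to\xi\qquad(J\to\infty).
\end{equation}
If $\Xi=0$, take $L=M=I$. Otherwise $\ell,m>1$, and the function
\[
\phi_\ell(z)=\frac{1+\ell z}{1+z/\ell}=1+\Bigl(\ell-\frac1\ell\Bigr)\sum_{k\ge1}\Bigl(-\frac1\ell\Bigr)^{k-1}z^k
\]
has modulus $\ell$ on the unit circle. Let $D$ be the $J\times J$ lower shift matrix. Then $\phi_\ell(\pm D)$ is a finite section of a convolution operator of norm $\ell$, so its norm is at most $\ell$. For $L=\phi_\ell(D)$ and $M=\phi_m(\pm D)$, the normalized trace tends to the inner product of the two coefficient sequences, which is
\[
1\pm\frac{(\ell^2-1)(m^2-1)}{\ell m\mp1}.
\]
These two values enclose $[1-\Xi,1+\Xi]$. Replacing $L$ by a convex combination of $L$ and $I$ gives every intermediate value, because $\tr M=J$.

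\medskip
\emph{Step 3: Theorem~\ref{thm:exact}(a) and (b).} Given $(R_1,R_2)$, let all messages be private: $R_{ip}=R_i$, $R_{ic}=0$, $p_i=s_i$, $q_i=0$ and $K_0=0$. Then \eqref{eq:in_a} and \eqref{eq:in_b} hold with equality. The numbers $\ell,m$ of the theorem are at least one, because $g_1,g_2\ge1$. For any $L,M$ with $\norm L\le\ell$ and $\norm M\le m$, the matrices
\[
Q_1=s_1(\ell^2I-LL^t),\qquad Q_2=(1+b^2s_1)(m^2I-MM^t)
\]
are valid covariances. With this choice both outputs are white, whatever the echo:
\begin{align*}
\Exp[Y_1Y_1^t]&=(s_1\ell^2+1+a^2s_2)I=\Gamma_1I,\\
\Exp[Y_2Y_2^t]&=\bigl((1+b^2s_1)m^2+s_2\bigr)I=\Gamma_2I.
\end{align*}
Thus $h(Y_i)-h(E_i)=JR_i$, and \eqref{eq:in_c} and \eqref{eq:in_d} also hold with equality. The echo does change the cross-covariance:
\[
\Exp[Y_1Y_2^t]=bs_1LM^t+as_2I+\zeta M^t.
\]
Let $K$ be the $2\times2$ input covariance averaged over the $J$ coordinates. The input in each coordinate is independent of the noise in that coordinate, so
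\begin{equation}\label{eq:HKH}
HKH^t=\begin{pmatrix}\Gamma_1-1&c_J\\c_J&\Gamma_2-1\end{pmatrix},\qquad
c_J=bs_1\frac{\tr(LM^t)}J+as_2.
\end{equation}

When $ab<0$ we have $a\abs b+b\abs a=0$. Every symmetric $K$ therefore satisfies
\begin{equation}\label{eq:cancel}
\abs b(HKH^t)_{11}+\abs a(HKH^t)_{22}=(1+\abs{ab})\bigl(\abs bK_{11}+\abs aK_{22}\bigr).
\end{equation}
Take $J=1$. If the rates satisfy \eqref{eq:hyp}, then \eqref{eq:HKH} and \eqref{eq:cancel} give $\abs bK_{11}+\abs aK_{22}\le P_0$. This proves achievability in (a).

For (b), let the rates give equality in \eqref{eq:hyp}, and define $\rho$ by $\Pi_1(\rho)=\Gamma_1$. Let $K^*$ be the symmetric matrix with diagonal $P_1,P_2$ and off-diagonal entry $\rho\sqrt{P_1P_2}$. Applying \eqref{eq:cancel} to $K^*$ shows that $\Pi_2(\rho)=\Gamma_2$. So $HK^*H^t$ has the same diagonal as \eqref{eq:HKH}, and its off-diagonal entry is
\[
c^*=bP_1+aP_2+(1+ab)\rho\sqrt{P_1P_2}.
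\]
Condition \eqref{eq:cond} says that $c^*=bs_1\xi+as_2$ for some $\xi$ with $\abs{\xi-1}\le\Xi$. By Step 2 we can make $c_J\to c^*$, and then $K\to K^*$. Thus the rates are achievable with powers tending to $(P_1,P_2)$. Inserting silence and taking the closure shows that they lie in $\Cfb$.

\medskip
\emph{Step 4: Theorem~\ref{thm:exact}(c).} Any pair satisfying \eqref{eq:hyp} is dominated by one that gives equality. It therefore suffices to prove \eqref{eq:cond} for the pairs that give equality and have both rates large. Take any sequence of such pairs and powers, with $P_1/P_2$ fixed and $R_1,R_2\to\infty$. Along it,
\[
\Gamma_1\sim g_1a^2s_1s_2,\qquad\Gamma_2\sim g_2b^2s_1s_2,\qquad
\ell^2\sim g_1a^2s_2,\qquad m^2\sim g_2s_2.
\]
Hence $\Xi\sim\ell m$, and the right side of \eqref{eq:cond} is asymptotic to $\sqrt{\Gamma_1\Gamma_2}$.

Equality in \eqref{eq:hyp} shows that $P/(s_1s_2)$ has a positive finite limit, where $P=P_1+P_2$. So $s_i=o(P)$, and $\Gamma_1/P$, $\Gamma_2/P$ and $\rho$ all converge. Since $g_2\Gamma_1/a^2\sim g_1\Gamma_2/b^2$, the limit of $\rho$ solves \eqref{eq:rho0} and equals $\rho_0$. As $\abs{\rho_0}<1$, the matrix $HK^*H^t/P$ has a positive definite limit. Therefore $\abs{c^*}/\sqrt{\Gamma_1\Gamma_2}$ has a limit below one. The left side of \eqref{eq:cond} is $\abs{c^*}+o(P)$, so \eqref{eq:cond} holds from some point of the sequence on. Since the sequence was arbitrary, the required $r$ exists.

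\medskip
\emph{Step 5: the gap in Theorem~\ref{thm:gap}.} Let $(R_1,R_2)\in\RR$ with correlation $\rho$, and form $K^*$ as above. We now take $J=1$, for which the code treats the two users alike, so we may assume $s_2\le s_1$. Since $g_1a^2s_1s_2\le\Gamma_1\le\Pi_1(\rho)$, we have $s_2=O(\sqrt P)$. For a threshold $\tau>0$, choose
\begin{gather*}
p_i=\min(s_i,\tau),\qquad q_i=s_i-p_i,\qquad K_0=K^*-\diag(s_1,0),\\
Q_1=g_1p_1(1+a^2p_2),\qquad Q_2=g_2p_2(1+b^2p_1).
\end{gather*}
The matrix $K_0$ is positive semidefinite because $s_1\le(1-\rho^2)P_1$. Use the rates
\[
R_{ip}=\tfrac12\log(1+g_ip_i),\qquad
R_{1c}=\tfrac12\log\frac{1+b^2s_1}{1+b^2p_1},\qquad
R_{2c}=\tfrac12\log\frac{1+a^2s_2}{1+a^2p_2}.
\]

We check \eqref{eq:inner}. Conditions \eqref{eq:in_a} and \eqref{eq:in_c} follow from the choice of $R_{ip}$ and $Q_i$. The ratio $(1+xs_i)/(1+xp_i)$ is nondecreasing in $x\ge0$, and $b^2\le g_1$, $a^2\le g_2$. Hence $R_{ic}+R_{ip}\le R_i$, which is \eqref{eq:in_b}. The input covariance is
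\begin{equation}\label{eq:Kgap}
K=K^*+\diag(0,s_2)+H^{-1}\diag(Q_1,Q_2)(H^{-1})^t\succeq K^*.
\end{equation}
So the variance of $Y_1$ is at least $\Pi_1(\rho)\ge\Gamma_1$, and
\[
h(Y_1)-h(E_1)\ge\tfrac12\log\frac{\Gamma_1}{1+a^2p_2}=R_1+R_{2c}\ge R_{1c}+R_{1p}+R_{2c}.
\]
This is \eqref{eq:in_d} for $i=1$, and the case $i=2$ is the same.

User 1 loses no rate if $s_1\le\tau$. Otherwise its loss is
\[
\tfrac12\log\Bigl(\frac{1+g_1s_1}{1+b^2s_1}\cdot\frac{1+b^2\tau}{1+g_1\tau}\Bigr)
\le\tfrac12\log\Bigl(\frac{g_1}{b^2}\cdot\frac{1+b^2\tau}{g_1\tau}\Bigr)\le\frac1{2b^2\tau}.
\]
Similarly, user 2 loses at most $1/(2a^2\tau)$. For $\tau\ge1$, \eqref{eq:Kgap} exceeds the allowed powers by $O(\sqrt P+\tau^2)$. The rates are $O(\log P)$, so removing the excess by silence costs $O\bigl((\sqrt P+\tau^2)\log P/P\bigr)$. The choice $\tau=(P/\log P)^{1/3}$ gives the stated $\delta$, uniformly over $\RR$.

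\bigskip
Converse: Take any code of length $n$, and put
\[
R_i'=\frac1nI(W_i;Y_i^n),\qquad K=\frac1n\sum_{t=1}^n\Exp[X_tX_t^t].
\]
Let $s_i'$ and $\Gamma_i'$ be the quantities attached to $(R_1',R_2')$. Define $U_t=(W_2,Y_1^{t-1},Y_2^{t-1})$. Then $X_{2,t}$ is a function of $U_t$, and $X_{1,t}$ is a function of $(W_1,U_t)$. In \eqref{eq:stat}, $Z_t'$ is independent of $(W_1,U_t,\tilde Y_t)$. Consequently
\begin{equation}\label{eq:c1}
nR_1'\le I(W_1;Y_1^n,Y_2^n|W_2)=\sum_tI(W_1;Y_t|U_t)
\le\sum_tI(W_1;\tilde Y_t|U_t)=\sum_t\iota_t,
\end{equation}
where $\iota_t=h(\tilde Y_t|U_t)-\frac12\log(2\pi e/g_1)$.

The second row of \eqref{eq:stat} reads $Y_{2,t}=X_{2,t}+b\tilde Y_t+Z_{2,t}'$, and $Z_{2,t}'$ has variance $1-b^2/g_1$. The conditional entropy power inequality \cite{EK11} states that $e^{2h(A+A'|U)}\ge e^{2h(A|U)}+e^{2h(A')}$ when $A'$ is a Gaussian variable independent of $(A,U)$. It gives
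\[
h(Y_{2,t}|U_t)\ge\tfrac12\log2\pi e+\psi(\iota_t),\qquad
\psi(\iota)=\tfrac12\log\Bigl(1-\frac{b^2}{g_1}+\frac{b^2}{g_1}e^{2\iota}\Bigr).
\]
(If $b=0$ or $b^2=g_1$, this holds with equality.) The function $\psi$ is convex and nondecreasing, and $\psi(R_1')=\frac12\log(1+b^2s_1')$. By \eqref{eq:c1} and Jensen's inequality,
\[
h(Y_2^n|W_2)\ge\sum_th(Y_{2,t}|U_t)\ge\frac n2\log2\pi e(1+b^2s_1').
\]
Also $h(Y_2^n)\le\frac n2\log2\pi e\bigl(1+(HKH^t)_{22}\bigr)$. Subtracting, and then exchanging the users, we get
\begin{equation}\label{eq:c2}
\Gamma_2'\le1+(HKH^t)_{22},\qquad\Gamma_1'\le1+(HKH^t)_{11}.
\end{equation}
For $ab<0$, \eqref{eq:c2} and \eqref{eq:cancel} show that $(R_1',R_2')$ satisfies \eqref{eq:hyp} under either form of the power constraint.

Now assume \eqref{eq:power} and put $\rho=K_{12}/\sqrt{P_1P_2}\in[-1,1]$. Then \eqref{eq:c2} gives $\Gamma_i'\le\Pi_i(\rho)$. With $\kappa=K_{12}/P_2$, we have $h(\tilde Y_t|U_t)\le h(\tilde Y_t-\kappa X_{2,t})$, and hence
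\[
\iota_t\le\tfrac12\log\bigl(1+g_1\Exp[(X_{1,t}-\kappa X_{2,t})^2]\bigr).
\]
Averaging over $t$ and using \eqref{eq:c1} yields
\[
s_1'\le K_{11}-2\kappa K_{12}+\kappa^2K_{22}\le(1-\rho^2)P_1.
\]
Likewise $s_2'\le(1-\rho^2)P_2$, so $(R_1',R_2')\in\RR$. By Fano's inequality, $R_i'\ge R_i-o(1)$ for reliable codes of rates $(R_1,R_2)$. Both $\RR$ and the set \eqref{eq:hyp} are closed and remain valid when a rate is lowered. This completes the converse of both theorems.
\end{IEEEproof}

\bigskip
Maximizing the sum rate in \eqref{eq:hyp} gives a closed form.

\begin{cor}\label{cor:sum}
Let $ab<0$ and $\zeta=0$, and let $x$ be the positive root of
\begin{equation}\label{eq:quad}
\abs{ab}\Bigl(\frac{\abs a}{1+a^2}+\frac{\abs b}{1+b^2}\Bigr)x^2
+2\sqrt{\frac{\abs{ab}}{(1+a^2)(1+b^2)}}\;x
=\abs a+\abs b+(1+\abs{ab})(\abs bP_1+\abs aP_2).
\end{equation}
Then $\Cs\le\log x$. If $\abs{\rho_0}<1$, equality holds for all sufficiently large powers of the given ratio. If $b=-a$ and $P_1=P_2$, equality holds at every power, that is,
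\begin{equation}\label{eq:anti}
\Cs=\log\frac{\sqrt{1+4a^2(1+a^2)\bigl(1+(1+a^2)P_1\bigr)}-1}{2a^2}.
\end{equation}
\end{cor}

\begin{IEEEproof}
With $x_i=e^{2R_i}$, the left side of \eqref{eq:hyp} is $Ax_1x_2+B_1x_1+B_2x_2$. Here $A$ is the leading coefficient in \eqref{eq:quad}, $B_1=\abs b/(1+a^2)$ and $B_2=\abs a/(1+b^2)$. The arithmetic--geometric mean inequality gives $\sqrt{x_1x_2}\le x$, with equality at the point of the curve where $B_1x_1=B_2x_2$. Both rates of this point grow with the powers, so Theorem~\ref{thm:exact}(c) applies to it. If $b=-a$ and $P_1=P_2$, the point has $s_1=s_2$ and $\rho=0$. The left side of \eqref{eq:cond} is then zero.
\end{IEEEproof}

\bigskip
For $\zeta=0$ and $P_1=P_2$, the condition $\abs{\rho_0}<1$ says that $\abs a+1/\abs a$ and $\abs b+1/\abs b$ differ by less than $2$. It holds, for example, whenever $\abs a$ and $\abs b$ both lie in $[0.27,3.7]$. We now return to the question about \eqref{eq:int}.

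\begin{cor}\label{cor:genie}
Let $ab\ne0,1$, and let $P\to\infty$ as in Theorem~\ref{thm:gap}. Then
\begin{equation}\label{eq:hs}
\Cs=\tfrac12\log\max_{\abs\rho\le1}\min\Bigl\{\frac{g_2}{a^2}\Pi_1(\rho),\ \frac{g_1}{b^2}\Pi_2(\rho)\Bigr\}+o(1).
\end{equation}
If moreover $ab>0$, every $(R_1,R_2)\in\GG_1\cap\GG_2$ becomes achievable when each rate is lowered by
\[
O\bigl((\log P/P)^{1/3}+e^{-2\min(R_1,R_2)}\bigr),
\]
negative rates being replaced by zero. For $a=b=\zeta$ with $0<\abs a<1$, the set $\GG_1\cap\GG_2$ is exactly $\CC^{T_1}\cap\CC^{T_2}$.
\end{cor}

\begin{IEEEproof}
Let $\Omega$ be the max--min in \eqref{eq:hs}, attained at $\rho^*$. It is of order $P$. Since $g_1\ge b^2$ and $g_2\ge a^2$, every pair satisfies $e^{2(R_1+R_2)}\le\min\{g_2\Gamma_1/a^2,\,g_1\Gamma_2/b^2\}$. This gives the upper bound. For the lower bound, fix $\epsilon>0$ and take $R_1=R_2=\frac14\log\Omega-\epsilon$ and $\rho=(1-P^{-1/4})\rho^*$. Then $s_i=O(\sqrt P)$, $\Pi_i(\rho)\sim\Pi_i(\rho^*)$, and both $g_2\Gamma_1/a^2$ and $g_1\Gamma_2/b^2$ are asymptotic to $e^{-4\epsilon}\Omega$. So the pair lies in $\RR$ for large $P$, and Theorem~\ref{thm:gap} gives \eqref{eq:hs}.

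Now let $ab>0$, and let $\Pi_i^*=\Pi_i(\sgn a)$ be the largest value of $\Pi_i$. A pair in $\GG_1\cap\GG_2$ has $s_i\le P_i$ and $\Gamma_i\le\Pi_i^*$. In particular, $b^2s_1\le e^{-2R_2}\Pi_2^*$ and $a^2s_2\le e^{-2R_1}\Pi_1^*$. Hence $\eta=\max_is_i/P_i$ is at most one and is $O(e^{-2\min(R_1,R_2)})$. Take $\rho=\sgn(a)\sqrt{1-\eta}$. Then $s_i\le(1-\rho^2)P_i$ and $\Pi_i(\rho)\ge(1-\eta/2)\Pi_i^*\ge e^{-\eta}\Pi_i^*$. Lower each rate by $\eta/2$. If the new $R_i$ is positive, $\Gamma_i$ has dropped by a factor of at least $e^\eta$, so $\Gamma_i\le\Pi_i(\rho)$. If the new $R_1$ is zero, then $\Gamma_1=1+a^2s_2\le1+a^2(1-\rho^2)P_2\le\Pi_1(\rho)$, and similarly for $R_2$. The new pair therefore lies in $\RR$, and Theorem~\ref{thm:gap} applies. The last assertion holds because $a=b=\zeta$ gives $g_1=g_2=1$.
\end{IEEEproof}

\bigskip
\begin{rem}
The sign of $ab$ changes the capacity. Let $\zeta=0$, $P_1=P_2$ and $\abs a=\abs b\ne0,1$. By \eqref{eq:hs}, the sum capacity for $b=a$ exceeds that for $b=-a$ by
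\[
\tfrac12\log\frac{(1+\abs a)^2}{1+a^2}+o(1).
\]
The set $\GG_1\cap\GG_2$ is the same in the two cases, so it is not asymptotically tight for $b=-a$.
\end{rem}

\medskip
\begin{rem}
The converse covers every configuration with fewer feedback links. For $\zeta=0$ it implies the real-channel form of the outer bound in \cite{ST11}. To see this, note that \eqref{eq:G1} gives $e^{2(R_1+R_2)}\le\Pi_2(\rho)(1+g_1s_1)/(1+b^2s_1)$. The sum-rate bound of \cite{ST11} follows on replacing $s_1$ by its upper bound $(1-\rho^2)P_1$. Keeping the smaller value $s_1$ is what makes an exact match possible.
\end{rem}

\bigskip
As an illustration, take the parameters plotted in \cite{WVA06}, namely $P_1=P_2=6$ and $a^2=b^2=0.3$, with $b=-a$ and independent noises. Formula \eqref{eq:anti} gives a sum capacity of $2.242$ bits per channel use. Kramer's bound \cite{Kra04} limits the sum rate without feedback to $\frac12\log_222=2.230$ bits, so feedback strictly helps here. Evaluating \eqref{eq:cond} numerically, together with its version with the users exchanged, indicates that \eqref{eq:hyp} is the exact boundary at least for $0.98\le R_1\le1.25$ bits.

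\section{Conclusions and Future Work}

We have shown that the transmitter genie bounds of \cite{WVA06}, adjusted for the second output and tied to one input correlation, govern the Gaussian IFC in which both outputs are fed back to both transmitters. For a fixed channel with $ab\ne0,1$ and a fixed power ratio, they give the whole capacity region up to a gap that vanishes with the power. For $ab<0$ they give it exactly under the pooled constraint of Theorem~\ref{thm:exact}(a), and exactly at the points satisfying \eqref{eq:cond} under separate constraints.

Two questions remain open. (i) Under separate constraints, we have not determined the exact boundary for $ab>0$, or outside the set \eqref{eq:cond} for $ab<0$. The fresh signals of our code are independent, and correlating them as in \cite{Oza84} may enlarge the exact part. (ii) Our code uses both outputs at each transmitter. We do not know whether the same rates can be reached when each transmitter hears only its own receiver.

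\end{document}
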